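# A Sharp Breakdown Threshold for Online Stochastic Optimization with Corrupted Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper determines how much corrupted data can be tolerated when tracking the performatively stable points of a time-varying stochastic program. Each loss is $\alpha$-strongly convex with a gradient that is $\beta$-Lipschitz in the data, and the distributional map is $\varepsilon$-Lipschitz in the Wasserstein-1 distance. The stable points move by at most $\varphi$ per step, and the gradient variance is bounded by $\sigma^2$ only at the stable point. An adversary may alter the law of each observation by $b$ in total variation. With these constants known, $\varphi>0$ and $\rho=\varepsilon\beta/\alpha<1$, we show that bounded tracking over this class is possible if and only if $\rho+2b<1$. Below this threshold, for time-invariant problems with $b>0$ and a known bound on the initial error, the minimax asymptotic error equals $\sigma\sqrt{2b(1-2b)}/(\alpha(1-\rho-2b))$ in every dimension. For time-varying problems we give a proximal method that uses one sample per step. After a transient, its error at a prescribed confidence level is optimal up to a constant whenever $\rho$ and $1-\rho-2b$ are bounded away from zero.

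***Index Terms*—** Optimization algorithms, decision-dependent distributions, robust statistics.

## I. Introduction

This paper asks how reliable the data must be for an online algorithm to succeed when its own decisions shape those data. We work in the setting of Wood, Bianchin, and Dall'Anese [1], where the goal is to track the *performatively stable points*¹

$$\bar x_t\in\arg\min_{x\in C_t}\ \mathbb E_{z\sim D_t(\bar x_t)}\left[\ell_t(x,z)\right],\qquad t=0,1,\dots \tag{1}$$

Here $\ell_t$ is a loss, $C_t\subseteq\mathbb R^d$ is a convex set, and $D_t$ is an unknown map from decisions to distributions. The strength of the feedback is measured by the gain $\rho=\varepsilon\beta/\alpha$, and tracking from clean data is possible when $\rho<1$.

The high-probability guarantee in [1] assumes that the gradient error is sub-Weibull at every iterate. This is an assumption on the closed loop. It does not follow from Wasserstein-1 sensitivity, which controls only a first moment, and it excludes arbitrary faulty or forged measurements. One could insert a robust estimator into the loop. The usual guarantees for such estimators, however, hold up to a constant factor, and in a feedback loop that factor multiplies $\rho$. The median, for example, can destabilize the loop for any $\rho>1/2$, even with clean data (Example 1). Deciding when robust tracking is possible therefore requires estimators with sharp constants.

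*Prior Work:* Stable points were introduced in [2], and stochastic gradient methods for finding them are analyzed in [3], [4]. Time-varying problems are treated in [1] and [5], whose high-probability bounds require tail assumptions along the trajectory. The bias caused by gradient clipping is quantified in [6]. Corrupted data are considered in [7] for performative reinforcement learning, with an error of order $\sqrt b$, and in [8] for federated learning. We are not aware of a sharp threshold in these or later works.

Without feedback, mean estimation under simultaneous Wasserstein and total variation perturbations is solved up to constant factors in [9], [10]; see also [11]. The closest phenomenon to ours appears in static distributed learning. There, [12] shows that the breakdown point falls below $1/2$ when the variance of the gradients grows away from the optimum.

*Contributions:* Under Assumptions 1–6 below, with $\rho<1$ and the problem constants known, we prove the following.

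C1) For $\varphi>0$, bounded tracking is possible if and only if $\rho+2b<1$. The threshold does not depend on the dimension, the constraint sets, or the smoothness of the loss in $x$ (Theorems IV.1 and V.1).

C2) Below the threshold, for time-invariant problems with $b>0$ and a known bound on the initial error, we find the minimax asymptotic error exactly (Theorems IV.4 and V.1). If the corrupted distributions themselves are observed, the same constant is attained under drift, plus a term linear in $\varphi$ (Theorem III.1).

C3) We give a single-sample method that, from any initial condition and after a transient, has error of order

$$\Xi:=\frac{\sigma\sqrt b}{\alpha}+\Big(\frac{\sigma^2\varphi\log(1/\delta)}{\alpha^2}\Big)^{1/3}+\varphi\log(1/\delta)$$

with prescribed probability $1-\delta$, provided that $\rho$ and $1-\rho-2b$ are bounded away from zero. In this regime, for $\varphi>0$ and $\delta\le1/8$, no algorithm does better (Corollary V.2). In contrast, the constant-stepsize, single-sample method of [1] can have error of order $\varphi/\delta$ even when $b=0$ (Proposition V.3).

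Relative to [1], [5], we make no tail assumption and bound the variance only at the stable point. Relative to [9], [10], we obtain the sharp coefficient $1/(1-2b)$ on the Wasserstein perturbation, and we do so for general constrained strongly convex losses.

Several ingredients are borrowed. Lemma III.2 combines the enclosing-ball proof of Kirszbraun's theorem with the overlap argument of robust statistics [13]. Robust aggregation of short runs goes back to [14], and Lemma II.2 is a form of the deletion method [15]. The step (18) is a proximal analogue of centered clipping [16]. To our knowledge, Lemma II.1 is new.

Section II collects two inequalities for trimmed sums. Section III treats observed distributions and Section IV treats samples. Section V proves the lower bounds, Section VI discusses an application, and Section VII concludes.

¹ *Notation.* $\|\cdot\|$ is the Euclidean norm, $\mathrm{proj}_C$ is the projection onto $C$, $(a)_+=\max\{a,0\}$, and $[z]$ is the unit mass at $z$. Gradients are taken in the decision variable.

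## II. Preliminaries

The data take values in a complete separable metric space $(\mathcal Z,\mathrm{dist})$, and $\mathcal P(\mathcal Z)$ denotes the Borel probability measures with finite first moment. The distances $W_1(\nu,\nu')$ and $\mathrm{TV}(\nu,\nu')$ are the least values of $\mathbb E[\mathrm{dist}(z,z')]$ and $\mathbb P(z\ne z')$, respectively, over couplings of $\nu$ and $\nu'$. Both minima are attained, and couplings that share a marginal can be realized on one probability space [17].

*Trimmed Sums.* For $X=(X_1,\dots,X_n)$ with nonnegative entries, let $T_k(X)$ be the sum that remains after the $k$ largest entries are deleted.

**Definition 1 (*Pruned Mean*).** Let $0\le k<n/2$ and $y_1,\dots,y_n\in\mathbb R^d$. Delete a pair of points at maximal distance from each other, breaking ties by index, and repeat until $k$ pairs are gone. The average of the remaining $n-2k$ points is denoted $\mathrm{prune}_k(y_1,\dots,y_n)$.

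**Lemma II.1 (*Pruning*).** For every $c\in\mathbb R^d$, with $X_i=\|y_i-c\|$,

$$\|\mathrm{prune}_k(y_1,\dots,y_n)-c\|\le \frac{T_k(X)}{n-2k}.$$

*Proof:* Suppose $k\ge1$. Let $\{i,j\}$ be the first pair deleted, and let $X'$ be $X$ without these two entries. It suffices to show $T_{k-1}(X')\le T_k(X)$. Induction then bounds the sum of $\|y_l-c\|$ over the survivors by $T_k(X)$.

Let $O$ index the $k$ largest entries of $X$. If $O$ meets $\{i,j\}$, delete from $X'$ the at most $k-1$ remaining elements of $O$, and the claim follows.

Otherwise, pick $l\in O$. Ptolemy's inequality and the maximality of $\|y_i-y_j\|$ give

$$X_l\|y_i-y_j\|\le X_i\|y_l-y_j\|+X_j\|y_l-y_i\|\le (X_i+X_j)\|y_i-y_j\|.$$

Thus $X_l\le X_i+X_j$, which also holds if $y_i=y_j$ because all points then coincide. Deleting $O\setminus\{l\}$ from $X'$ leaves the sum $T_k(X)-X_i-X_j+X_l\le T_k(X)$. ∎

**Lemma II.2 (*Concentration from First Moments*).** Let $X_1,\dots,X_n\ge0$ be adapted to a filtration, with $\mathbb E[X_i\mid\mathcal F_{i-1}]\le M$ for a constant $M>0$. For $0\le k<n$ and $\lambda>0$,

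$$\mathbb P\big(T_k(X)>\lambda nM\big)\le\lambda^{-(k+1)}.$$

*Proof:* Sum $X_{i_0}\cdots X_{i_k}$ over all ordered tuples of distinct indices, one index at a time. Each inner sum omits at most $k$ entries, so the total is at least $T_k(X)^{k+1}$. By successive conditioning, each product has mean at most $M^{k+1}$. Hence $\mathbb E[T_k(X)^{k+1}]\le(nM)^{k+1}$, and Markov's inequality applies. ∎

## III. Tracking from Corrupted Distributions

The sequence $(\ell_t,C_t,D_t)$ is fixed in advance. At time $t$ the learner deploys $x_t$ and then receives $\ell_t$, $C_t$, and data. The following assumptions hold for all $t$, and their constants are known to the learner.

**Assumption 1 (*Strong Convexity*).** For each $z\in\mathcal Z$, the function $\ell_t(\cdot,z)$ is differentiable and $\alpha$-strongly convex, with $\alpha>0$.

**Assumption 2 (*Regularity in the Data*).** For each $x\in\mathbb R^d$, the map $\nabla\ell_t(x,\cdot)$ is $\beta$-Lipschitz, with $\beta>0$.

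**Assumption 3 (*Sensitivity*).** The map $D_t:\mathbb R^d\to\mathcal P(\mathcal Z)$ satisfies $W_1(D_t(x),D_t(x'))\le\varepsilon\|x-x'\|$, and $\rho:=\varepsilon\beta/\alpha<1$.

**Assumption 4 (*Constraints*).** The set $C_t$ is nonempty, closed, and convex.

These are the assumptions of [1] with uniform constants, except that we do not require smoothness in $x$.

### A. Stable points and contamination

For $\nu\in\mathcal P(\mathcal Z)$, let $S_t(\nu)$ be the unique $c\in C_t$ such that

$$\big\langle \mathbb E_{z\sim\nu}[\nabla\ell_t(c,z)],\,x-c\big\rangle\ge0\qquad\text{for all }x\in C_t. \tag{2}$$

This is the optimality condition for the expected loss under $\nu$. By strong monotonicity, $S_t$ is $(\beta/\alpha)$-Lipschitz in $W_1$. Hence $S_t\circ D_t$ is a contraction, and its fixed point is $\bar x_t$ [2], [4]. We write $e_t=\|x_t-\bar x_t\|$, and we let $V_t(\nu)$ be the covariance matrix of $\nabla\ell_t(S_t(\nu),z)$ under $z\sim\nu$.

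**Assumption 5 (*Drift and Noise at Equilibrium*).** For some $\varphi\ge0$ and $\sigma>0$, we have $\|\bar x_{t+1}-\bar x_t\|\le\varphi$ and $\operatorname{tr}V_t(D_t(\bar x_t))\le\sigma^2$.

**Assumption 6 (*Contamination*).** The data at time $t$ come from a probability measure $P_t$ with $\mathrm{TV}(P_t,D_t(x_t))\le b$, where $0\le b<1/2$. The measure $P_t$ may depend on the entire history.

For instance, an adversary may inspect each sample and replace it by anything, provided that it does so with conditional probability at most $b$. We set

$$\mu:=1-\rho-2b,\qquad \kappa:=\sqrt{2b(1-2b)},\qquad R_*:=\frac{\kappa\sigma}{\alpha\mu}\quad(\text{when }\mu>0). \tag{3}$$

We use the following decomposition repeatedly. If $c=S_t(\bar\nu)$ and $(z,\bar z)$ is a $W_1$-optimal coupling of $\nu$ and $\bar\nu$, then

$$\nabla\ell_t(c,z)=\bar g+\zeta+\xi. \tag{4}$$

Here $\bar g=\mathbb E[\nabla\ell_t(c,\bar z)]$ satisfies (2), and $\zeta=\nabla\ell_t(c,\bar z)-\bar g$ is centered with covariance $V_t(\bar\nu)$. The remainder satisfies $\mathbb E\|\xi\|\le\beta W_1(\nu,\bar\nu)$. Nothing beyond this first moment is known about $\xi$.

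**Example 1.** Let $\ell(x,z)=(x-z)^2/2$ on $\mathbb R$, and let $D(x)=\theta[\rho x/\theta]+(1-\theta)[0]$ with $1/2<\theta<\rho$. The gain is $\rho$, the stable point is $0$, and there is no noise at the stable point. The median of $D(x)$ is $\rho x/\theta$, so repeatedly deploying the median diverges from every $x_0\ne0$. □

### B. The enclosing-ball method

In this section the learner observes $P_t$ and knows a bound $R_0\ge e_0$. Define

$$R_{t+1}=\frac{\rho R_t+\kappa\sigma/\alpha}{1-2b}+\varphi. \tag{5}$$

The stable points that are compatible with the observation form the set

$$K_t=\big\{S_t(\bar\nu):\ \operatorname{tr}V_t(\bar\nu)\le\sigma^2,\ \text{and some }\nu\text{ has }\mathrm{TV}(P_t,\nu)\le b,\ W_1(\nu,\bar\nu)\le\varepsilon R_t\big\}, \tag{6}$$

where $\nu,\bar\nu$ range over $\mathcal P(\mathcal Z)$. The method takes $x_{t+1}$ to be the center of the smallest closed ball that contains $K_t$. Since $K_t\subseteq C_t$, this center lies in $C_t$.

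**Theorem III.1 (*Tracking Error with Observed Distributions*).** Let Assumptions 1–6 hold, with $\mu>0$ and $e_0\le R_0$. Then, for all $t$,

$$e_t\le R_\infty+\Big(\frac{\rho}{1-2b}\Big)^t(R_0-R_\infty),\qquad R_\infty:=R_*+\frac{(1-2b)\varphi}{\mu}. \tag{7}$$

Suppose that the condition $\operatorname{tr}V_t\le\sigma^2$ is replaced by $V_t\preceq\sigma_0^2I$ in Assumption 5 and in (6). Then the same statement holds with $\sigma=\sqrt2\,\sigma_0$ in (3) and (5).

**Remark 1.** Theorem V.1 shows that $R_*$ cannot be lowered. Its instances have covariances of rank one, so the constant in the second statement is optimal within a factor $\sqrt2$. We do not claim that the center of $K_t$ can be computed efficiently. The methods of Section IV need only proximal steps. □

The proof rests on a geometric lemma. A bound on the diameter of $K_t$ would not suffice, because passing from diameter to radius can cost a factor close to $\sqrt2$, which would shift the threshold.

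**Lemma III.2 (*Radius of the Compatible Set*).** The set $K_t$ lies in a ball of radius

$$\frac{\rho R_t+\kappa\sigma/\alpha}{1-2b}.$$

Under the covariance condition $V_t\preceq\sigma_0^2I$, this holds with $\sigma=\sqrt2\,\sigma_0$.

*Proof:* By the finite intersection property of closed balls, it suffices to consider a finite subset of $K_t$. Let its smallest enclosing ball have center $o$ and radius $r>0$. The center is a convex combination of points $c_i$ of the subset that lie on the boundary. Thus the unit vectors $v_i=(c_i-o)/r$ satisfy $\sum_i\lambda_iv_i=0$ for some probability weights $\lambda_i$.

Let $\nu_i,\bar\nu_i$ certify that $c_i\in K_t$. On one probability space, take $z\sim P_t$, $z_i\sim\nu_i$, and $\bar z_i\sim\bar\nu_i$, such that $\mathbb P(z_i\ne z)\le b$ and $(z_i,\bar z_i)$ is $W_1$-optimal. Let $I_i$ be the indicator of $\{z_i=z\}$, and define

$$L=\sum_j\lambda_jI_j,\qquad u=\sum_j\lambda_jI_jv_j,\qquad a_i=I_i\sum_j\lambda_jI_j(v_i-v_j)=I_i(Lv_i-u).$$

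Since $u=-\sum_j\lambda_j(1-I_j)v_j$, we have $\|u\|\le1-L$, and therefore $\|a_i\|\le1$. Expanding the sums gives

$$\tau:=\sum_i\lambda_i\langle a_i,v_i\rangle=\frac12\sum_{i,j}\lambda_i\lambda_jI_iI_j\|v_i-v_j\|^2=L^2-\|u\|^2\ge2L-1, \tag{8}$$

as well as $\sum_i\lambda_i\|a_i\|^2=L\tau\le\tau$. In particular, $\bar\tau:=\mathbb E[\tau]\in[1-2b,1]$.

On $\{I_iI_j=1\}$ we have $z_i=z_j=z$. Symmetrizing in $i,j$ and using strong convexity,

$$\sum_i\lambda_i\langle\nabla\ell_t(c_i,z_i),a_i\rangle=\frac12\sum_{i,j}\lambda_i\lambda_jI_iI_j\langle\nabla\ell_t(c_i,z)-\nabla\ell_t(c_j,z),v_i-v_j\rangle\ge\alpha r\tau.$$

Now write $\nabla\ell_t(c_i,z_i)=\bar g_i+\zeta_i+\xi_i$ as in (4). The vector $a_i$ is a nonnegative combination of the vectors $c_i-c_j$, so (2) gives $\langle\bar g_i,a_i\rangle\le0$. Also, $\mathbb E\langle\xi_i,a_i\rangle\le\beta\varepsilon R_t$ because $\|a_i\|\le1$. Hence

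$$\alpha r\bar\tau\le\alpha\rho R_t+\sum_i\lambda_i\,\mathbb E\langle\zeta_i,a_i\rangle. \tag{9}$$

Since $\zeta_i$ is centered, we may replace $a_i$ by $a_i-\bar\tau v_i$ in (9). Moreover,

$$\sum_i\lambda_i\,\mathbb E\|a_i-\bar\tau v_i\|^2\le\bar\tau-2\bar\tau^2+\bar\tau^2=\bar\tau(1-\bar\tau).$$

The Cauchy–Schwarz inequality now yields

$$r\le\frac{\rho R_t}{\bar\tau}+\frac\sigma\alpha\sqrt{\frac{1-\bar\tau}{\bar\tau}}.$$

The right side decreases in $\bar\tau$, and at $\bar\tau=1-2b$ it equals the claimed radius.

Under the covariance condition, let $p_{ij}=\mathbb E[I_iI_j]\ge1-2b$. Centering $I_iI_j$ gives

$$\mathbb E\big[I_iI_j\langle\zeta_i,v_i-v_j\rangle\big]\le\sigma_0\|v_i-v_j\|\sqrt{p_{ij}(1-p_{ij})}\le\sigma_0\|v_i-v_j\|\sqrt{2b\,p_{ij}}.$$

By Cauchy–Schwarz and (8), the sum in (9) is then at most $\sigma_0\sqrt{4b\bar\tau}$. Divide (9) by $\alpha\bar\tau$ and use $\bar\tau\ge1-2b$ to conclude. ∎

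*Proof of Theorem III.1:* If $e_t\le R_t$, the choices $\nu=D_t(x_t)$ and $\bar\nu=D_t(\bar x_t)$ show that $\bar x_t\in K_t$. Lemma III.2 gives $\|x_{t+1}-\bar x_t\|\le R_{t+1}-\varphi$, so $e_{t+1}\le R_{t+1}$. Solving (5) gives (7). ∎

## IV. Tracking from Corrupted Samples

The learner now sees a single sample $z_t$ at time $t$, whose conditional law given the past is $P_t$. Throughout this section $\mu>0$. In the proofs we divide $\ell_t$ by $\alpha$, so that $\alpha=1$ and $\sigma$ stands for $\sigma/\alpha$.

### A. Bounds in high probability

Fix $\delta\in(0,1)$. Let $n$ be as below, and let $R>0$ be any number that satisfies the stated inequality:

$$n=\Big\lceil\frac{2048}{\mu^2}\log\frac{288}{\mu\delta}\Big\rceil,\qquad R\ge\max\Big\{\frac{6\sigma\sqrt b}{\alpha\mu},\ 6\Big(\frac{n\varphi\sigma^2}{\alpha^2\mu^2}\Big)^{1/3},\ \frac{96n\varphi}{\mu}\Big\}. \tag{10}$$

Set

$$w=\frac{2\sigma^2}{\alpha^2\mu R^2},\qquad m=\lceil w\rceil,\qquad k=\lfloor n(mb+\mu/32)\rfloor,\qquad B=nm.$$

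The *online pruned proximal method* (OPPM) works in epochs. Epoch $j$ consists of the times $jB,\dots,(j+1)B-1$ and has an anchor $\tilde x_j$, with $\tilde x_0=x_0$.

1. At each time $t\ge1$ of the epoch, deploy $x_t=\mathrm{proj}_{C_{t-1}}(\tilde x_j)$.

2. Split the epoch into $n$ consecutive runs of length $m$. Start each run from $u_0=\tilde x_j$. At its $s$-th time $t$, compute
$$u_s=\arg\min_{v\in C_t}\Big\{\ell_t(v,z_t)+\frac{\alpha(w+s-1)}2\|v-u_{s-1}\|^2\Big\}. \tag{11}$$
Let $y_i$ be the last iterate $u_m$ of run $i$.

3. Compute $\hat y=\mathrm{prune}_k(y_1,\dots,y_n)$. Let $\tilde x_{j+1}$ be the projection of $\hat y$ onto the ball of radius $2R$ around $\tilde x_j$.

The cost is one projection and one proximal step per sample, plus $O(n^2(d+\log n))$ operations per epoch.

**Theorem IV.1 (*High-Probability Bound for OPPM*).** Let Assumptions 1–6 hold, with $\mu>0$. For every $x_0$ and every $t$, with probability at least $1-\delta$,

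$$e_t\le2R+\Big(e_0-\frac{\mu R}{48}\Big\lfloor\frac tB\Big\rfloor\Big)_+. \tag{12}$$

**Remark 2.** With $\Lambda=\log(2/(\mu\delta))$, the maximum in (10) is of order

$$\frac{\sigma\sqrt b}{\alpha\mu}+\Big(\frac{\sigma^2\varphi\Lambda}{\alpha^2\mu^4}\Big)^{1/3}+\frac{\varphi\Lambda}{\mu^3}.$$

The method needs neither a time horizon nor a bound on $e_0$. It also recovers from the long bursts of corruption that can occur over an infinite horizon. □

The proof uses two lemmas.

**Lemma IV.2 (*Proximal Step*).** Let $Q$ be closed and convex, let $\theta>-\alpha$, and let $y$ minimize $\ell_t(\cdot,z)+\frac\theta2\|\cdot-u\|^2$ over $Q$. Then, for every $c\in Q$,

$$(\alpha+\theta)\|y-c\|^2\le\langle\nabla\ell_t(c,z)+\theta(c-u),\,c-y\rangle. \tag{13}$$

*Proof:* The gradient of the objective is $(\alpha+\theta)$-strongly monotone, and its value at $y$ has a nonnegative inner product with $c-y$. ∎

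**Lemma IV.3 (*Clean Run*).** Fix an epoch $j$ and its anchor. Put $c=\bar x_{jB}$, $r=\|\tilde x_j-c\|$, $\bar r=\max\{r,R\}$, and $\Delta=B\varphi$. Then $\Delta\le\mu R/48$ and $1-2mb\ge\mu/4$, and $e_t\le r+\Delta$ throughout the epoch. If a run receives independent samples with laws $D_t(x_t)$, then

$$\mathbb E\|u_m-c\|\le M:=(1-2mb-3\mu/16)\,\bar r.$$

*Proof:* By (10), $bw\le\mu/16$ and

$$\Delta\le n\varphi+nw\varphi\le\frac{\mu R}{96}+\frac{\mu R}{108}\le\frac{\mu R}{48}.$$

For $t\ge1$ in the epoch, nonexpansiveness of the projection gives $e_t\le\|\tilde x_j-\bar x_{t-1}\|+\varphi\le r+\Delta$, since $B\ge2$. For $t=0$ we have $e_0=r$.

Let $c_s$ be the stable point at the $s$-th time of the run, and set $c_0=c_1$. Couple each sample optimally with a sample from $D_t(\bar x_t)$, independently across times. Let $\bar u_s$ be the run (11) driven by the latter samples, and let $d_s$ be the distance between the two $s$-th samples.

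Apply (13) to $u_s$ with comparison point $\bar u_s$, and subtract the optimality condition for $\bar u_s$. This gives

$$(w+s)\|u_s-\bar u_s\|\le(w+s-1)\|u_{s-1}-\bar u_{s-1}\|+\beta d_s.$$

With $\gamma=w/m\in(0,1]$, summing over $s$ yields

$$\mathbb E\|u_m-\bar u_m\|\le\frac{\rho(r+\Delta)}{1+\gamma}. \tag{14}$$

Next apply (13) to $\bar u_s$ with comparison point $c_s$, and use (2). This gives

$$(w+s)\|\bar u_s-c_s\|\le\|\zeta_s+(w+s-1)(c_s-\bar u_{s-1})\|,$$

where $\zeta_s$ is centered, independent of $\bar u_{s-1}$, and satisfies $\mathbb E\|\zeta_s\|^2\le\sigma^2$. Hence $A_s:=(w+s)(\mathbb E\|\bar u_s-c_s\|^2)^{1/2}$ obeys

$$A_s\le\sqrt{A_{s-1}^2+\sigma^2}+(w+m)\varphi,\qquad A_0\le w(r+\Delta).$$

The map $a\mapsto\sqrt{a^2+\sigma^2}$ is increasing and 1-Lipschitz, so $A_m\le\sqrt{A_0^2+m\sigma^2}+m(w+m)\varphi$. Combine this with (14), $\|c_m-c\|\le\Delta$, and $m\varphi\le\Delta$:

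$$\mathbb E\|u_m-c\|\le\frac{\rho\bar r+\sqrt{\gamma^2\bar r^2+\sigma^2/m}}{1+\gamma}+3\Delta\le\Big(\frac{\rho+\gamma+\mu/4}{1+\gamma}+\frac\mu{16}\Big)\bar r.$$

The last step uses $\sqrt{\gamma^2\bar r^2+\sigma^2/m}\le\gamma\bar r+\sigma^2/(2w\bar r)$ and $\sigma^2/(2wR^2)=\mu/4$. Finally, $m\le w+1$ gives

$$(1-2mb)(1+\gamma)-(\rho+\gamma+\mu/4)=1-\rho-2b(m+w)-\mu/4\ge\mu-4bw-\mu/4\ge\mu/2.$$

Therefore $0\le(\rho+\gamma+\mu/4)/(1+\gamma)\le1-2mb-\mu/4$, which proves the remaining claims. ∎

*Proof of Theorem IV.1:* Fix an epoch, condition on its past, and use the notation of Lemma IV.3. Call the epoch *good* if

$$\|\hat y-c\|\le(1-\mu/16)\,\bar r. \tag{15}$$

We first show that (15) fails with probability at most $\delta':=2\exp(-n\mu^2/2048)$.

The anchor determines all decisions of the epoch. Let $Q_i$ be the law of the $m$ observations of run $i$, given everything that precedes the run. Let $Q_i^0$ be the product of the corresponding laws $D_t(x_t)$. Successive maximal couplings give $\mathrm{TV}(Q_i,Q_i^0)\le mb$.

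Using auxiliary independent randomness, set $J_i=1$ with probability $d(Q_i\wedge Q_i^0)/dQ_i$, evaluated at the observations, and set $J_i=0$ otherwise. Write $X_i=\|y_i-c\|$. Conditionally on the earlier runs, $\mathbb P(J_i=0)\le mb$, and $\mathbb E[J_iX_i]\le M$ by Lemma IV.3.

By the Azuma–Hoeffding inequality, more than $n(mb+\mu/64)$ of the $J_i$ vanish with probability at most $\delta'/2$. Let $k'=\lfloor n\mu/64\rfloor$. By Lemma II.2, $T_{k'}(J_1X_1,\dots,J_nX_n)$ exceeds $(1+\mu/16)nM$ with probability at most

$$(1+\mu/16)^{-n\mu/64}\le\delta'/2.$$

Outside these two events, delete the indices with $J_i=0$ and those of the $k'$ largest products $J_iX_i$. At most $k$ indices are deleted, so $T_k(X)\le(1+\mu/16)nM$. Since $n-2k\ge n(1-2mb-\mu/16)>0$, Lemma II.1 gives

$$\|\hat y-c\|\le\frac{1-2mb-\mu/8}{1-2mb-\mu/16}\,\bar r\le(1-\mu/16)\,\bar r.$$

We now follow the anchor errors $r_j=\|\tilde x_j-\bar x_{jB}\|$. In a good epoch, $\|\hat y-\tilde x_j\|\le2\bar r$. Step 3 therefore moves at least the fraction $R/\bar r$ of the way from $\tilde x_j$ to $\hat y$. By convexity, $\|\tilde x_{j+1}-c\|\le\bar r-\mu R/16$, and hence $r_{j+1}\le\bar r-\mu R/24$. In any epoch, $r_{j+1}\le r_j+2R+\Delta$.

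Let $\chi_j$ indicate that epoch $j$ is not good, and let $Y_j=(r_j/R-1)_+$. The two bounds combine to give

$$Y_{j+1}\le(Y_j+3\chi_j-\mu/24)_+. \tag{16}$$

Fix $j$ and put $H_i=\sum_{l=j-i}^{j-1}(3\chi_l-\mu/24)$. Unrolling (16) gives

$$Y_j\le\max\{Y_0+H_j,\ H_{j-1},\dots,H_1,\ 0\}.$$

Each $\chi_l$ has conditional mean at most $\delta'$, so the $\chi_l$ can be coupled below i.i.d. Bernoulli$(\delta')$ variables. Running averages of i.i.d. variables form a reverse martingale. By Doob's inequality, with probability at least $1-144\delta'/\mu\ge1-\delta$, we have

$$\frac1i\sum_{l=j-i}^{j-1}\chi_l\le\frac\mu{144}\qquad\text{for all }1\le i\le j.$$

On this event $H_i\le-\mu i/48$ for all $i$, so $Y_j\le(Y_0-\mu j/48)_+$. For $j=\lfloor t/B\rfloor$ we have $e_t\le R(1+Y_j)+\Delta$, which gives (12). ∎

### B. Time-invariant problems

Without drift, the exact value $R_*$ can be reached from samples. Let $b>0$ and $x_0\in C$, and let $R_0>R_*$ bound $e_0$. The method works in stages $j=0,1,\dots$ with radii $R_j$. We drop the index $j$ and set

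$$\gamma=\frac{\sigma(1-4b)}{2\alpha\kappa R},\qquad h=\frac{\mu(R-R_*)}{1+\gamma},\qquad \Gamma=1+\frac1{1+\gamma},\qquad \eta=\frac h{2\Gamma R}. \tag{17}$$

Since $R>R_*\ge2b\sigma/(\alpha\kappa)$, we have $\gamma>-1$.

In stage $j$, hold the current decision $x$ for $N=\lceil2^{j+3}R^2/(\delta h^2)\rceil$ steps. For each sample compute

$$y(z_t)=\arg\min_{v\in C,\ \|v-x\|\le R}\Big\{\ell(v,z_t)+\frac{\alpha\gamma}2\|v-x\|^2\Big\}. \tag{18}$$

Let $\hat y$ be the average of these points. The next decision and radius are

$$x^+=x+\eta(\hat y-x),\qquad R^+=\max\Big\{\sqrt{R^2-h^2/(4\Gamma)},\ \frac{R+R_*}2\Big\}.$$

**Theorem IV.4 (*Exact Error for Time-Invariant Problems*).** Let Assumptions 1–6 hold with $\ell_t,C_t,D_t$ independent of $t$, with $b>0$ and $\mu>0$. Let $x_0\in C$, $R_0>R_*$, and $e_0\le R_0$. Then, for $\delta\in(0,1)$, the method above satisfies $\limsup_{t\to\infty}e_t\le R_*$ with probability at least $1-\delta$.

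*Proof:* Let $c$ be the stable point, and suppose that $r:=\|c-x\|\le R$ at the start of stage $j$. Write $c-x=rv$ with $\|v\|=1$.

First take a clean sample $z\sim D(x)$, and put $q=\zeta+\xi+\gamma(c-x)$ using (4). Inequalities (2) and (13) give $(1+\gamma)\|c-y\|^2\le\langle q,c-y\rangle$. Thus $c-y$ lies in the ball whose diameter is the segment from $0$ to $q/(1+\gamma)$, and

$$\langle c-y,v\rangle_+\le\frac{\langle q,v\rangle+\|q\|}{2(1+\gamma)}.$$

The mean of the numerator is at most $\gamma r+\sqrt{\gamma^2r^2+\sigma^2}+2\rho r$. The left side takes values in $[0,2R]$, so contamination raises its mean by at most $2bR$. Hence each observed sample satisfies, conditionally on the past,

$$\mathbb E\langle y(z_t)-x,v\rangle\ge f(r):=r-2bR-\frac{2\rho r+\gamma r+\sqrt{\gamma^2r^2+\sigma^2}}{2(1+\gamma)}.$$

Because $4\kappa^2=1-(1-4b)^2$, the choice of $\gamma$ gives $\sqrt{\gamma^2R^2+\sigma^2}=\sigma/(2\kappa)$. It follows that

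$$(1+\gamma)f(R)=\mu R-\tfrac12\Big(\sqrt{\gamma^2R^2+\sigma^2}-(1-4b)\gamma R\Big)=\mu R-\kappa\sigma.$$

Thus $f(R)=h$, and in particular $h\le R$. This gives $\eta\le1$, so $x^+\in C$. Also $f'\le\Gamma$, so $f(r)\ge h-\Gamma(R-r)$.

Since $\|y-x\|\le R$, the difference between $\hat y$ and the average of the conditional means has second moment at most $R^2/N$. Its norm exceeds $h/2$ with probability at most $2^{-j-1}\delta$. Outside that event,

$$\|x^+-c\|^2\le r^2-\eta hr+2\eta\Gamma r(R-r)+\eta^2R^2\le R^2-\eta hR+\eta^2R^2\le R^2-\frac{h^2}{4\Gamma}.$$

The middle inequality holds because its two sides differ by $(R-r)(R+r-\eta h-2\eta\Gamma r)$, where $2\eta\Gamma\le1$ and $\eta h\le R$.

By induction and a union bound, with probability at least $1-\delta$ the error is at most $R_j$ in every stage $j$. The map $R\mapsto R^+$ is continuous and satisfies $R_*<R^+<R$ on $(R_*,\infty)$. Therefore $R_j\to R_*$. ∎

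## V. Lower Bounds

We now consider arbitrary, possibly randomized, algorithms started at $x_0=0$. An *instance* is a problem together with an adversary, satisfying Assumptions 1–6 for the given constants.

**Theorem V.1 (*Limits of Any Algorithm*).** The following statements hold for every algorithm, in every dimension.

1. If $\mu\le0$, there are two instances with $e_0=0$ such that, for each $t$, one of them has $\mathbb P(e_t\ge\varphi t)\ge1/2$.

2. If $\mu>0$ and $b>0$, there are two time-invariant instances with $e_0=R_*$ such that, for each $t$, one of them has $\mathbb P(e_t\ge R_*)\ge1/2$. Also, one of them has $\mathbb P(\limsup_te_t\ge R_*)\ge1/2$.

3. Let $\rho>0$, $\varphi>0$, and $\delta<1/4$. For each sufficiently large $t$, there is an uncorrupted instance with $e_0=0$ and $\mathbb P(e_t\ge\max\{r',r''\})\ge\delta$, where
$$r'=\Big(\frac{\sigma^2\varphi\log(1/(4\delta))}{2\alpha^2(1-\rho)^2}\Big)^{1/3},\qquad r''=\frac{\varphi\log(1/(2\delta))}{\log(1/\rho)}.$$

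Statements 1) and 2) hold even if the learner observes $P_t$.

*Proof:* Take $C_t=\mathcal Z=\mathbb R^d$, $\ell_t(x,z)=\frac\alpha2\|x-z\|^2$, and $\mathrm{dist}(z,z')=\frac\alpha\beta\|z-z'\|$. Assumption 2 holds. Assumption 3 holds whenever $D_t$ is $\rho$-Lipschitz for the Euclidean $W_1$ distance, as is the case for every map below. The stable point is the solution of $x=\mathbb E_{z\sim D_t(x)}[z]$. Fix a unit vector $v$.

For 1), let $A_t=\varphi t$ and

$$D_t^\pm(x)=\rho[x]+(1-\rho)[\pm A_tv]. \tag{19}$$

The stable points are $\pm A_tv$, and the variance there is zero. The mixture $P_t=\frac12(D_t^+(x_t)+D_t^-(x_t))$ is within total variation $(1-\rho)/2\le b$ of both laws. With this adversary, the decisions have the same law in the two instances, while the two errors sum to at least $2\varphi t$.

For 2), let $A=(1-\rho)R_*/(2b)$ and

$$D^\pm(x)=(1-2b)\Big[\frac{\rho x}{1-2b}\Big]+2b\,[\pm Av].$$

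The stable points are $\pm R_*v$. At the stable point, the distance between the two atoms is

$$A-\frac{\rho R_*}{1-2b}=\frac{\mu R_*}{\kappa^2}.$$

The gradient variance is therefore $\alpha^2\kappa^2(\mu R_*/\kappa^2)^2=\sigma^2$. The average of $D^+(x)$ and $D^-(x)$ is within total variation $b$ of both. As before, the instances are indistinguishable, and their errors sum to at least $2R_*$ at every time.

For 3), let $N\le t$ and $A_s=\varphi(s-t+N)_+$. We build pairs of instances with stable points $\pm A_sv$. Use the sign of $\langle x_t,v\rangle$ as a test between the two instances. A wrong answer forces $e_t\ge N\varphi$.

First take $N=\lceil r'/\varphi\rceil$. Let $D_s^\pm(x)$ be the law of $\rho x\pm(1-\rho)A_sv+(\sigma/\alpha)Gv$, where $G$ is a standard normal scalar. By the chain rule, the Kullback–Leibler divergence between the two histories before time $t$ is at most

$$\frac{2\alpha^2(1-\rho)^2\varphi^2(N-1)^3}{\sigma^2}\le\log\frac1{4\delta}.$$

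The Bretagnolle–Huber inequality [18] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Here this is at least $2\delta$.

Next take $N=\lceil r''/\varphi\rceil$ and use (19). The two histories can be coupled so that they agree with probability at least $\rho^{N-1}\ge2\delta$. Again the error probabilities sum to at least $2\delta$. Choosing the pair that corresponds to the larger of $r'$ and $r''$ proves 3). ∎

**Corollary V.2 (*Optimal Rate*).** Suppose that $\rho\ge c_0$ and $\mu\ge c_0$ for some $c_0>0$, that $\varphi>0$, and that $\delta\le1/8$. There is a constant $C$, depending only on $c_0$, with the following two properties.

1. OPPM with equality in (10) satisfies $\mathbb P(e_t>C\Xi)\le\delta$ once the transient term in (12) has vanished.
2. For every algorithm and each large $t$, some instance has $\mathbb P(e_t\ge\Xi/C)\ge\delta$.

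*Proof:* Combine Theorem IV.1 with statements 2) and 3) of Theorem V.1, using $\kappa\ge\sqrt{2c_0b}$ and $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

**Remark 3.** Instance (19) explains the threshold. A fraction $\rho$ of the data merely echoes the deployed decision. The adversary turns mass $b$ of the remainder into a rival signal, and the truth keeps a majority of that remainder only if $1-\rho-b>b$. Theorem IV.1 shows that no other obstruction exists.

The variance in (19) grows quadratically with the distance to the stable point, as permitted for example in [6, Eq. (19)]. Statements 1) and 2) do not apply to the smaller class in which the variance is bounded uniformly over all decisions. □

We close by showing that the gradient method of [1] can have polynomial tails when its sub-Weibull assumption is dropped.

**Proposition V.3 (*Tails of Stochastic Gradient Descent*).** Let $\rho,\delta\in(0,1)$, $\varphi>0$, and $\alpha=\beta=1$. There is a scalar uncorrupted instance, with no noise at equilibrium, such that the following holds. For every constant stepsize $\eta\in(0,1]$, the iteration $x_{t+1}=x_t-\eta\nabla\ell_t(x_t,z_t)$ satisfies

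$$\mathbb P\Big(e_t\ge\frac{\rho\varphi}{2\delta}\Big)\ge\delta\qquad\text{for all large }t.$$

*Proof:* Take $\ell_t(x,z)=(x-z)^2/2$, $\bar x_t=-\varphi t$, and

$$D_t(x)=(1-\delta)[\bar x_t]+\delta\,[\bar x_t+\rho(x-\bar x_t)/\delta].$$

Starting from $x_0=0$, the errors satisfy $e_{t+1}=(1-\eta+\eta\rho\chi_t/\delta)e_t+\varphi$, where the $\chi_t$ are i.i.d. Bernoulli$(\delta)$. Thus $e_t\ge\varphi/(2\eta)$ surely for large $t$. The event $\chi_t=1$ then gives $e_{t+1}\ge\rho\varphi/(2\delta)$. ∎

## VI. Application to Electric Vehicle Charging

In the charging model of [1], a fleet requests energy $x\in\mathbb R^d$ from $d$ stations at prices $z$, subject to a capacity constraint. For homogeneous stations the cost has the form

$$\ell_t(x,z)=\langle z-q_t,x\rangle+\frac\alpha2\|x\|^2.$$

Prices respond to demand according to $z=\pi_tx+\text{noise}$. Suppose that $|\pi_t|\le\varepsilon$, and that the noise does not depend on $x$ and has covariance at most $\sigma_0^2I$. Then $\beta=1$ and $\rho=\varepsilon/\alpha$.

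Now let each reported price vector be forged with probability at most $b$. A single forged report can move a gradient iterate arbitrarily far along an unbounded feasible direction. Nevertheless, if $\varepsilon<\alpha(1-2b)$ and the stable points drift by at most $\varphi$, Theorem IV.1 applies with $\sigma^2=d\sigma_0^2$. The step (11) reduces to

$$u_s=\mathrm{proj}_{C_t}\Big(u_{s-1}-\frac{\nabla\ell_t(u_{s-1},z_t)}{\alpha(w+s)}\Big),$$

so OPPM consists of ordinary projected gradient runs followed by pruning.

If the operator observes the distribution of the reports and has a bound on the initial error, Theorem III.1 gives

$$\limsup_{t\to\infty}e_t\le\frac{2\sigma_0\sqrt{b(1-2b)}+\alpha(1-2b)\varphi}{\alpha(1-2b)-\varepsilon}.$$

This bound has no explicit dependence on the number of stations.

## VII. Conclusions

For strongly convex losses and Wasserstein-sensitive distributions, with noise bounded only at equilibrium, drifting stable points can be tracked from corrupted data exactly when $\varepsilon\beta/\alpha+2b<1$. Below this threshold we obtained the exact minimax error without drift, given a bound on the initial error. We also obtained the optimal high-probability rate under drift when the gain and the margin $\mu$ are bounded away from zero.

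Three questions remain open. We have not determined the optimal dependence of the drift terms on $\mu$. Our sample-based methods depend on the trace of the noise covariance, whereas Theorem III.1 can use its operator norm. Finally, all of our methods take the problem constants as inputs.
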